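# Sparse Recovery from Modified Restricted Isometries of Small Order: a Transition at ln³ s

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lai derived $s$-sparse recovery by $\ell_1$-minimization from a Modified Restricted Isometry Property of order $k>2s$. Its inner norm is the $\ell_1$-norm, and its outer norm is built from pre-Gaussian distributions with moment ratio at most $K$. We determine how far this implication can be improved. For $k\ge C_K\ln^3(es)$, the weakest bound on the isometry constant that is sufficient for all such outer norms is, up to absolute constants, $\delta_k/(1-\delta_k)\le cK^{-1}\min\{k/s,\sqrt{k/s}\}$. In particular, orders far below $s$ suffice. The cube of the logarithm cannot be lowered: for fixed $K$, $k\le s$ and $s\to\infty$, some condition $\delta_k\le c\,k/s$ guarantees recovery if and only if $k/\ln^3 s$ stays bounded away from zero. For the Euclidean outer norm, the transition occurs at $\ln^2 s$.

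**Key Words:** compressed sensing, $\ell_1$-minimization, modified restricted isometry property, pre-Gaussian random variables, sharp recovery conditions.

## 1 Introduction

A matrix $A\in\mathbb R^{m\times N}$ *recovers $s$-sparse vectors* if every $x\in\mathbb R^N$ with at most $s$ nonzero entries is the unique solution of

$$\underset{z\in\mathbb R^N}{\text{minimize}}\ \|z\|_1\quad\text{subject to } Az=Ax. \tag{P$_1$}$$

The standard certificate is the classical Restricted Isometry Property, which compares $\|Ax\|_2^2$ with $\|x\|_2^2$ on $k$-sparse vectors. Its strength is known exactly. For $k=ts$, the sharp bound on the isometry constant is $\sqrt{(t-1)/t}$ when $t\ge4/3$, by Cai and Zhang [3], and $t/(4-t)$ when $t<4/3$, by Zhang and Li [19]. A constant of size $k/s$ is therefore enough even when $k\ll s$. This can also be seen from the inequality $\delta_{jk}\le j\,\delta_{2k}$ between classical constants [16], which rests on the inner product.

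Pre-Gaussian matrices with the optimal number of rows can fail the classical property [1]. Foucart and Lai [12] replaced it as follows. For $i=1,\dots,m$, let $\xi^i=(\xi_{i,1},\dots,\xi_{i,N})$ have independent centered coordinates with

$$\mathbf E|\xi_{i,j}|\ge\mu,\qquad \mathbf E\,\xi_{i,j}^{2l}\le(2l)!\,\theta^{2l}\quad(l\ge1).$$

If $K\ge\max\{1,\theta/\mu\}$, we call

$$\|x\|_\nu:=\frac1m\sum_{i=1}^m\mathbf E|\langle\xi^i,x\rangle|$$

a *$K$-pre-Gaussian norm*. The Modified Restricted Isometry Constant $\delta_k$ of a deterministic matrix $A$ is the least $\delta$ such that

$$(1-\delta)\|x\|_\nu\le\|Ax\|_1\le(1+\delta)\|x\|_\nu\qquad\text{for all $k$-sparse }x. \tag{1}$$

From now on, $\delta_k$ always has this meaning. If $c_1\|x\|_2\le\|x\|_\nu\le c_2\|x\|_2$, then Theorem 5.1 of [12] guarantees recovery when

$$\frac{1+\delta_k}{1-\delta_k}<\frac{c_1}{c_2}\sqrt{\frac ks-1}, \tag{2}$$

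and one can always take $c_1/c_2=1/(4K)$.

The probabilistic conclusion of [12] has since been extended to much heavier tails by other methods [7, 15]. Property (1) has remained a tool in its own right, for instance for Weibull matrices [10]. Its Euclidean case, which goes back to Donoho [8], is used in one-bit compressed sensing [6, 11]. For its low-rank analogue, Cai and Zhang [4] replaced $\sqrt{k/s-1}$ by $\sqrt{k/s}$ when $k/s\ge2$ is an integer. Neither their condition nor (2) says anything for $k\le s$, however small $\delta_k$ is, and we know of no counterpart of the sharp classical thresholds.

To state one, let $\delta_K^*(k,s)$ be the infimum of $\delta_k$ over all $K$-pre-Gaussian norms and all matrices with $N\ge\max\{k,s\}$ columns that fail to recover $s$-sparse vectors. As in (2), the number of rows is unrestricted. Define $\delta_E^*(k,s)$ in the same way for the Euclidean outer norm alone. Theorem 7.1 shows that, with an absolute constant $c>0$,

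$$c\,\Gamma\le\frac{\delta^*_K}{1-\delta^*_K}\le2\,\Gamma,\qquad \Gamma:=\frac1K\min\Big\{\frac ks,\sqrt{\frac ks}\Big\}, \tag{3}$$

provided $k\ge C_K\ln^3(es)$. So (2) has the right order for $k\gg K^2s$, and it can be extended to polylogarithmic orders. The theorem also shows that the proviso is necessary: if $k=o(\ln^3s)$, then $\delta^*_K=o(k/s)$. For $\delta_E^*$ the same transition occurs at $\ln^2s$. We do not determine the exact order of the thresholds below the transition.

Two natural approaches to the lower bound in (3) fail. The modified constants obey no inequality $\delta_s\le C(s/k)\delta_k$, so one cannot pass to a higher order and apply (2); see Remark 6.2. Moreover, an argument valid for every inner norm, such as the proof of (2), cannot reach beyond $\delta_k\le C(k/s)^2$; see Remark 6.3.

We test (1) instead on random sparse vectors whose mean is proportional to a null vector, in the spirit of Maurey's empirical method [17]. Their coordinates are compound Poisson variables, built from characteristic functions that differ only by a linear term near the origin. That characteristic functions can be modified away from the origin is classical [9, Chapter XV]. So is the comparison of first moments by Fourier analysis [2, 14].

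Section 2 gathers the tools. Section 3 constructs the test vectors and proves an inequality that holds for every matrix. Section 4 evaluates the outer norm on these vectors, and Section 5 deduces sparse recovery. Section 6 contains the counterexamples, and Section 7 assembles the main theorem.

## 2 Preliminary Results

Multiplying $A$ and all the $\xi_{i,j}$ by the same number does not change $\delta_k$. In Sections 3–5 we therefore assume $\theta=1$ and $\mu=1/K$. Proposition 2.2 of [12] then gives

$$\frac{\|x\|_2}{\sqrt8\,K}\le\|x\|_\nu\le\sqrt2\,\|x\|_2. \tag{4}$$

Gaussian variables of variance $\pi/2$ give $\|x\|_\nu=\|x\|_2$ with $K=1$. We set $p=2$ in this *Euclidean case*, and $p=3$ in general.

We use the null space characterization [13, Chapter 4]: $A$ recovers $s$-sparse vectors if and only if $\|v_S\|_1<\|v\|_1/2$ for all $v\in\ker A\setminus\{0\}$ and all $|S|\le s$. We also use the following identities, valid for an integrable random variable $\zeta$ and $a\in\mathbb R$:

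$$\mathbf E|\zeta|=\frac2\pi\int_0^\infty\big(1-\operatorname{Re}\mathbf Ee^{iu\zeta}\big)\frac{du}{u^2}, \tag{5}$$

$$\mathbf E|a+\zeta|-\mathbf E|a-\zeta|=\frac4\pi\int_0^\infty\sin(au)\,\operatorname{Im}\mathbf Ee^{iu\zeta}\,\frac{du}{u^2}. \tag{6}$$

Fix a parameter $B\ge1$; the value $B=1$ suffices for (3). Constants $c,C$ depend at most on $B$, and constants $c_K,C_K$ depend only on $K$. Fix two even $C^\infty$ functions $h,\chi:\mathbb R\to[0,1]$. The function $h$ is nonincreasing on $[0,\infty)$, equals $1$ on $[0,2B]$, and vanishes on $[3B,\infty)$. The function $\chi$ is not identically zero and is supported in $\{B\le|u|\le2B\}$. Put $\omega(u):=(1+|u|)e^{-|u|}$.

**Lemma 2.1** *There is $b\in(0,1/8]$, depending only on $B$, such that*

$$\omega(u)+b\chi(u)\qquad\text{and}\qquad\omega(u)+i\beta uh(u),\quad|\beta|\le b,$$

*are characteristic functions of distributions with second moment $1$. Their means are $0$ and $\beta$.*

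**Proof.** The function $\omega$ is the characteristic function of the density $\frac2\pi(1+y^2)^{-2}$, which has variance $1$. The functions $\chi(u)$ and $iuh(u)$ are Fourier transforms of real Schwartz functions, and small multiples of these are dominated by that density. The masses and moments are read from the derivatives at the origin. ■

Since $1-\omega(u)=u^2\int_0^1ye^{-|u|y}dy$ and $\omega$ decreases on $[0,\infty)$, we have $\frac14\min\{u^2,1\}\le1-\omega(u)\le u^2/2$. Hence

$$1-\omega(u)-b\chi(u)\ge\tfrac18\min\{u^2,1\}. \tag{7}$$

The last two lemmas serve for the counterexamples.

**Lemma 2.2** *Let $w$ be an integrable random vector orthogonal to $v\in\mathbb R^N$. For every $\epsilon>0$, there is a matrix $A$ with $Av=0$ and $\big|\|Ax\|_1-\mathbf E|\langle w,x\rangle|\big|\le\epsilon\|x\|_2$ for all $x$.*

**Proof.** Choose $w'$ taking finitely many values, all orthogonal to $v$, with $\mathbf E\|w-w'\|_2\le\epsilon$. The rows of $A$ are these values multiplied by their probabilities. ■

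**Lemma 2.3** *There is an absolute constant $C_0$ such that, for every integer $d\ge1$, some signed measure $\rho$ on $[0,1/2]$ of total variation at most $e^{C_0d}$ satisfies*

$$\Big|\int\sqrt{1-yq}\;d\rho(y)-\sqrt q\,\Big|\le\frac{C_0}d\qquad\text{for all }q\in[0,1].$$

**Proof.** Truncate the Chebyshev series $|x|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j-1}}{4j^2-1}\mathsf T_{2j}(x)$ at $j=d$, and put $q=x^2$. This gives $P(q)=\sum_{i\le d}p_iq^i$ with $|P(q)-\sqrt q|\le1/d$ on $[0,1]$. The absolute values of the coefficients of $\mathsf T_{2j}$ sum to at most $(1+\sqrt2)^{2j}$, so $\sum|p_i|\le2\cdot6^d$.

Write $f_q(y):=\sqrt{1-yq}=\sum_i\beta_iq^iy^i$, where $|\beta_i|\ge4^{-i}$. The functional

$$\mathcal Lf:=\sum_{i\le d}\frac{p_i}{\beta_i}\frac{f^{(i)}(0)}{i!}$$

satisfies $\mathcal Lf_q=P(q)$. Cauchy's estimates give $|\mathcal Lf|\le2\cdot144^d\max_{|y|\le1/6}|f(y)|$ for analytic $f$.

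Now expand $f_q(y)=\sum_ja_j(q)\mathsf T_j(4y-1)$. The Bernstein ellipse of parameter $5$ for $[0,1/2]$ lies in $\{|y|\le0.9\}$, so $|a_j(q)|\le3\cdot5^{-j}$ by [18, Theorem 8.1]. The ellipse of parameter $3$ encloses $\{|y|\le1/6\}$, so $|\mathsf T_j(4y-1)|\le3^j$ there. It follows that

$$\Big|P(q)-\sum_{j\le12d}a_j(q)\,\mathcal L\big[\mathsf T_j(4\,\cdot-1)\big]\Big|\le9\cdot144^d(3/5)^{12d}\le\frac3d.$$

Each $a_j(q)$ is the integral of $f_q$ against a measure on $[0,1/2]$ that does not depend on $q$ and has total variation at most $2$. The sum therefore equals $\int f_q\,d\rho$, where $\rho$ has total variation at most $4\cdot144^d\,3^{12d+1}$. ■

## 3 Random Test Vectors

This section attaches three random vectors to a given $v\in\mathbb R^N$ and compares their images under an arbitrary matrix.

Let $8\le k\le N$ and $r:=\lfloor k/8\rfloor$. Normalize $v$ so that $\|v\|_1=r$. Let $T$ index $r$ largest absolute entries of $v$, and let $R$ be any set of $r$ indices outside $T$. For $j\notin T$, put $\lambda_j:=|v_j|+\mathbf 1_R(j)$. Then

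$$|v_j|\le\min\{1,\|v_T\|_2/\sqrt r\}\quad(j\notin T),\qquad\sum_{j\notin T}\lambda_j\le2r. \tag{8}$$

The random vectors $X,Y,Y'$ vanish on $T$ and have independent coordinates. For $j\notin T$, the $j$th coordinate is the sum of a Poisson number, with mean $\lambda_j$, of independent jumps. It is zero if $\lambda_j=0$. The jumps have the following characteristic functions, which Lemma 2.1 allows:

$$\omega(u)+ib\frac{v_j}{\lambda_j}uh(u)\ \text{ for }X,\qquad\omega(u)\ \text{ for }Y,\qquad\omega(u)+b\chi(u)\ \text{ for }Y'.$$

Put $W:=bv_T+X$, so that $\mathbf EW=bv$. For $w\in\mathbb R^N$, the characteristic functions of $\langle w,Y\rangle$, $\langle w,Y'\rangle$ and $\langle w,W\rangle$ are $\Phi_w$, $\Phi_we^{\Delta_w}$ and $\Phi_we^{i\Theta_w}$, where

$$\Phi_w(u)=\exp\Big(-\sum_{j\notin T}\lambda_j\big(1-\omega(uw_j)\big)\Big),\qquad\Delta_w(u)=b\sum_{j\notin T}\lambda_j\chi(uw_j),$$

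$$\Theta_w(u)=bu\Big(\langle w,v\rangle-\sum_{j\notin T}v_jw_j\big(1-h(uw_j)\big)\Big).$$

If $w$ is orthogonal to $v$, only the large entries of $w$ contribute to the phase $\Theta_w$. The same entries are detected by $\Delta_w$, which leads to the following inequality.

**Theorem 3.1** *For every matrix $A$ with $N$ columns and every $z\in\mathbb R^N$,*

$$\mathbf E\|A(z+W)\|_1-\mathbf E\|A(z-W)\|_1\le C\big(\mathbf E\|AY\|_1-\mathbf E\|AY'\|_1+\|Av\|_1\big).$$

**Proof.** It is enough to treat one row $w$. Put $a=\langle w,z\rangle$ and drop the subscript $w$. By (5), (6) and $e^\Delta-1\ge\Delta$, it suffices to show that

$$\int_0^\infty\Phi(u)\sin(au)\sin\Theta(u)\frac{du}{u^2}\le C\Big(\int_0^\infty\Phi(u)\Delta(u)\frac{du}{u^2}+|\langle w,v\rangle|\Big).$$

The function $\Phi$ is nonincreasing on $(0,\infty)$ with values in $(0,1]$. It is therefore an average of indicator functions of intervals $(0,U)$ with $U\le\infty$. Both integrals converge absolutely without the factor $\Phi$, so we may replace $\Phi$ by one such indicator with $U$ finite. Set

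$$J:=\{j\notin T:U|w_j|>2B\},\qquad\tau:=|\langle w,v\rangle|+\sum_{j\in J}\lambda_j|w_j|.$$

If $\tau=0$, then $\Theta$ vanishes on $(0,U)$. Suppose $\tau>0$ and put $U'=\min\{U,1/\tau\}$.

On $(0,U)$, the function $\Theta(u)/u$ is a linear combination of monotone functions with values in $[0,1]$, and the absolute values of the coefficients sum to at most $\tau$. Each of these functions is an average of indicators of intervals. Also, $|\int_I\sin(au)\,du/u|\le2$ for every bounded interval $I\subset(0,\infty)$. Thus

$$\Big|\int_0^{U'}\sin(au)\,\Theta(u)\frac{du}{u^2}\Big|\le2\tau.$$

Since $|\sin\Theta-\Theta|\le\Theta^2\le\tau^2u^2$, replacing $\Theta$ by $\sin\Theta$ costs at most $\tau$. The interval $(U',U)$ contributes at most $\int_{1/\tau}^\infty du/u^2=\tau$. The left-hand side is therefore at most $4\tau$. Finally, a change of variables gives

$$\int_0^U\Delta(u)\frac{du}{u^2}\ge b\Big(\int_0^\infty\chi(u)\frac{du}{u^2}\Big)\sum_{j\in J}\lambda_j|w_j|,$$

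and the result follows. ■

The test vectors are sparse with high probability, so (1) applies to them with a small error.

**Proposition 3.1** *Suppose $\delta_k\le1$. If $Z$ is one of $X,-X,Y,Y'$ and $z$ is supported on $T$, then $\mathbf E\|Z\|_\nu\le3\sqrt r$ and*

$$\big|\mathbf E\|A(z+Z)\|_1-\mathbf E\|z+Z\|_\nu\big|\le(\delta_k+2e^{-r})\big(\|z\|_\nu+3\sqrt r\big).$$

**Proof.** We have $\mathbf EZ_j^2\le\lambda_j+b^2v_j^2$ for $j\notin T$, so $\mathbf E\|Z\|_2^2\le3r$ by (8). The first claim follows from (4).

The total number $\Pi$ of jumps is Poisson with mean at most $2r$. Hence $\mathbf Ee^\Pi\le e^{4r}$ and

$$\mathbf P(\Pi>7r)\le\mathbf E[\Pi\,;\,\Pi>7r]\le7re^{-3r}\le e^{-r}.$$

If $\Pi\le7r$, then $z+Z$ is $k$-sparse and (1) applies. In any case, both $\|A(z+Z)\|_1$ and $\|z+Z\|_\nu$ are at most $2\|z\|_\nu+3\|Z\|_1$. Since $\mathbf E[\,\|Z\|_1\mid\Pi\,]\le\Pi$, the event $\{\Pi>7r\}$ contributes at most $e^{-r}(2\|z\|_\nu+3)$. ■

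## 4 The Outer Norm on the Test Vectors

We now show that the outer norm hardly distinguishes $Y$ from $Y'$, or $X$ from $-X$. This is where the tail decay enters. Put

$$\kappa:=\frac1{128K^2},\qquad\varepsilon:=\exp\Big(-\frac\kappa5(B^2k)^{1/p}\Big). \tag{9}$$

Here and in Section 5, "$k$ large" means $k\ge k_0(K,B)$.

**Theorem 4.1** *For $k$ large and $z$ supported on $T$,*

$$\mathbf E\|Y\|_\nu-\mathbf E\|Y'\|_\nu\le\varepsilon, \tag{10}$$

$$\big|\mathbf E\|z+X\|_\nu-\mathbf E\|z-X\|_\nu\big|\le\frac{CK^3}{\sqrt r}\|v_T\|_\nu+\varepsilon. \tag{11}$$

**Proof.** We work with one vector $\xi=\xi^i$, independent of the test vectors, and average over $i$ at the end.

*Tails.* The moment condition gives $\mathbf Ee^{|\xi_j|/2}\le2\,\mathbf E\cosh(\xi_j/2)\le8/3$. Hence $\mathbf E|\xi_j|^3\le C$ and

$$H(u):=\max_j\mathbf E\big[|\xi_j|\,;\,|\xi_j|\ge B/u\big]\le6\exp\Big(-\tfrac14(B/u)^{2/(p-1)}\Big).$$

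For $p=2$, the last bound is a direct Gaussian computation.

*Damping.* For $u\le1/K$, the inequality $\min\{y,1\}\ge y-y^2/4$ yields $\mathbf E\min\{u|\xi_j|,1\}\ge u/(2K)$. Consequently, for all $u>0$,

$$\mathbf E\min\{u^2\xi_j^2,1\}\ge\frac{\min\{u,1/K\}^2}{4K^2}.$$

Consider the numbers $\mathbf E\exp\big(-\lambda_j(1-\omega-b\chi)(u\xi_j)\big)$ for $j\notin T$. By (7), they are at most $1$, and for $j\in R$ they are at most $1-\frac1{16}\mathbf E\min\{u^2\xi_j^2,1\}$. Their product, even with one factor omitted, is therefore at most

$$D(u):=\exp\big(-\kappa r\min\{u,1/K\}^2\big).$$

*Balancing the two.* Let $Q=(B^2r)^{1/p}$ and $u_0=\sqrt{Q/r}$. Then $(B/u_0)^{2/(p-1)}=Q$, and $u_0\le1/K$ for $k$ large. For $u\le u_0$ we have $H(u)\le6e^{-Qu_0/(4u)}$. Since $Q\ge(B^2k)^{1/p}/4$, we obtain, for $k$ large,

$$I:=r\int_0^{u_0}H(u)\frac{du}{u^2}+\int_{u_0}^\infty D(u)\frac{du}{u^2}\le25\,r^{3/2}e^{-\kappa Q}\le\frac\varepsilon2.$$

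*Proof of (10).* By (5),

$$\mathbf E|\langle\xi,Y\rangle|-\mathbf E|\langle\xi,Y'\rangle|=\frac2\pi\int_0^\infty\mathbf E\big[\Phi_\xi e^{\Delta_\xi}(1-e^{-\Delta_\xi})\big]\frac{du}{u^2}.$$

The expectation under the integral is at most $D(u)$. Since $\Phi_\xi e^{\Delta_\xi}\le1$, it is also at most $\mathbf E\Delta_\xi(u)$, which is at most $rH(u)$ for $u\le1$. The integral is thus at most $I$.

*Proof of (11).* The variables $\langle\xi,z\rangle$ and $\langle\xi,X\rangle$ are independent. The second has characteristic function $\Psi=\prod_{j\notin T}\psi_j$, where

$$\psi_j(u)=\mathbf Ee^{-\alpha_j+i\beta_j},\qquad\alpha_j=\lambda_j\big(1-\omega(u\xi_j)\big),\qquad\beta_j=bv_ju\xi_jh(u\xi_j).$$

Because $\xi_j$ is centered, $|\mathbf E\beta_j|\le|v_j|uH(u)$. Using $|e^{-\alpha}\sin\beta-\beta|\le\alpha|\beta|+|\beta|^3$ and $v_j^2\le\lambda_j$, we get

$$|\operatorname{Im}\psi_j(u)|\le C\lambda_j|v_j|u^3+|v_j|uH(u).$$

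Telescoping $\Psi-\overline\Psi$ shows that $|\operatorname{Im}\Psi|\le\sum_j|\operatorname{Im}\psi_j|\prod_{l\ne j}|\psi_l|$. With (8), this gives

$$|\operatorname{Im}\Psi(u)|\le C\sqrt r\,\|v_T\|_2\,u^3D(u)+rH(u)\qquad(u\le u_0).$$

For $u>u_0$ we use $|\Psi(u)|\le D(u)$. Since $\int_0^{u_0}uD(u)\,du\le1/(2\kappa r)$, identity (6) yields

$$\big|\mathbf E|\langle\xi,z+X\rangle|-\mathbf E|\langle\xi,z-X\rangle|\big|\le\frac{C\|v_T\|_2}{\kappa\sqrt r}+2I.$$

We conclude by (4). ■

## 5 Sparse Recovery

The two previous sections combine into an estimate for the largest entries of any vector. Its essential feature is the factor $\delta+\varepsilon$, which the argument of [12] does not produce.

**Theorem 5.1** *Let $k\le N$ be large and suppose $\delta:=\delta_k<1$. If $v\in\mathbb R^N$ and $T$ indexes $\lfloor k/8\rfloor$ largest absolute entries of $v$, then*

$$\|v_T\|_\nu\le\frac C{1-\delta}\Big((\delta+\varepsilon)\frac{\|v\|_1}{\sqrt k}+\|Av\|_1\Big),$$

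*where $C$ depends only on $B$.*

**Proof.** We may assume $\|v\|_1=r$, so that $\sqrt r\le4\|v\|_1/\sqrt k$. Put $M=\|v_T\|_\nu$.

Suppose first that $\delta>1/10$. As in [12], split the complement of $T$ into blocks $T_1,T_2,\dots$ of size $r$, the last possibly smaller, in order of decreasing magnitude. Then $\sum_l\|v_{T_l}\|_2\le\|v\|_1/\sqrt r=\sqrt r$, and

$$(1-\delta)M\le\|Av\|_1+\sum_l\|Av_{T_l}\|_1\le\|Av\|_1+2\sqrt{2r}.$$

This settles the first case.

Now let $\delta\le1/10$. The function $F(y):=\mathbf E\|yv_T+X\|_\nu$ is convex. With $\Lambda=12\sqrt r/M$, Proposition 3.1 gives $F(0)\le3\sqrt r$ and $F(\Lambda)\ge9\sqrt r$. Hence

$$F(\Lambda+2b)-F(\Lambda)\ge2b\,\frac{F(\Lambda)-F(0)}\Lambda\ge bM.$$

Choose $z=(\Lambda+b)v_T$. Then $z+W=(\Lambda+2b)v_T+X$ and $z-W=\Lambda v_T-X$. For $k$ large, (11) gives

$$\mathbf E\|z+W\|_\nu-\mathbf E\|z-W\|_\nu\ge bM/2-\varepsilon.$$

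We may also assume $2e^{-r}\le\varepsilon\le1/40$. Proposition 3.1 and (10) then give

$$\mathbf E\|A(z+W)\|_1-\mathbf E\|A(z-W)\|_1\ge bM/2-\varepsilon-(\delta+\varepsilon)(30\sqrt r+2bM),$$

$$\mathbf E\|AY\|_1-\mathbf E\|AY'\|_1\le\varepsilon+6(\delta+\varepsilon)\sqrt r.$$

Insert both into Theorem 3.1. Since $\delta+\varepsilon\le1/8$, we obtain $bM/4\le C\big((\delta+\varepsilon)\sqrt r+\|Av\|_1\big)$. ■

**Corollary 5.1** *There is $c>0$, depending only on $B$, with the following property. If $k\le N$ is large, $\delta_k<1$, and*

$$\frac{\delta_k}{1-\delta_k}+\varepsilon\le c\,\Gamma,$$

*then $A$ recovers $s$-sparse vectors.*

**Proof.** Let $v\in\ker A\setminus\{0\}$ and $|S|\le s$. Since $T$ carries the largest entries, $\|v_S\|_1\le\max\{\sqrt s,s/\sqrt r\}\|v_T\|_2$. By (4) and Theorem 5.1,

$$\|v_S\|_1\le\frac C\Gamma\cdot\frac{\delta_k+\varepsilon}{1-\delta_k}\|v\|_1\le2Cc\,\|v\|_1.$$

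For $c$ small, the right-hand side is less than $\|v\|_1/2$. ■

**Remark 5.1** *Keeping the term $\|Av\|_1$ gives the robust null space property. The same condition therefore yields recovery that is stable under sparsity defect and measurement error [13, Chapter 4].*

## 6 Matrices That Fail to Recover

We give two constructions. In both, the distribution of $\xi^i$ does not depend on $i$, so the outer norm does not depend on the number of rows. The first is a weighted form of the projections used for the classical property in [3, 5].

**Proposition 6.1** *For all $k,s\ge1$ and $K\ge1$, some matrix fails to recover $s$-sparse vectors although $\delta_k<1$ and $\delta_k/(1-\delta_k)\le2\Gamma$ for a $K$-pre-Gaussian norm. For $K=1$, this norm is Euclidean.*

**Proof.** Let $n=\lceil K\max\{s,\sqrt{sk}\}\rceil+2k$ and $N=s+n$. Let $\Sigma$ be diagonal, with $s$ entries $1$ followed by $n$ entries $K$. Gaussian variables with $\mathbf E|\xi_j|=\Sigma_{jj}$ generate the $K$-pre-Gaussian norm $\|\Sigma x\|_2$.

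Let $v$ have $s$ entries $1$ followed by $n$ entries $s/n$. No matrix with $Av=0$ recovers $s$-sparse vectors. Let $P$ be the orthogonal projection onto $(\Sigma v)^\perp$. Then $\|P\Sigma x\|_2=\mathbf E|\langle w,x\rangle|$ for a Gaussian vector $w$ orthogonal to $v$. For $k$-sparse $x$, the Cauchy–Schwarz inequality gives

$$\gamma^{-1}\|\Sigma x\|_2\le\|P\Sigma x\|_2\le\|\Sigma x\|_2,\qquad\gamma^2:=1+\max_{|S|=k}\frac{\|(\Sigma v)_S\|_2^2}{\|(\Sigma v)_{\overline S}\|_2^2}.$$

Since $Ks/n\le\min\{1,\sqrt{s/k}\}$, the numerator is at most $2\min\{k,s\}$. The denominator is at least $K^2s^2/(2n)$. Therefore

$$\gamma^2\le1+\frac{4n\min\{k,s\}}{K^2s^2}\le1+8\Gamma+8\Gamma^2<(1+4\Gamma)^2.$$

After rescaling, a distortion $\gamma$ corresponds to $\delta/(1-\delta)=(\gamma-1)/2<2\Gamma$. Lemma 2.2 provides the matrix. ■

**Remark 6.1** *For large orders, even the constant in (2) is asymptotically exact. Put $a=x_1+\dots+x_s$ and add to $\|P\Sigma x\|_2$ the term $s^{-1/2}\sum_{j>s}|x_j-a/n|$, which vanishes at $v$. Let $n\to\infty$. Uniformly over $k$-sparse $x$ with $\|\Sigma x\|_2=1$, the sum tends to*

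$$\sqrt{1-a^2/s}+\frac{|a|+\sum_{j>s}|x_j|}{\sqrt s}\in\Big[1,\ \sqrt2+\frac1K\sqrt{\frac ks}\,\Big].$$

*Here $c_1/c_2=1/K$. So the right-hand side of (2) cannot be replaced by $(c_1/c_2)\sqrt{k/s}+3/2$.*

The second construction beats the rate $k/s$ below the transition. Subtracting its mean from a Gaussian row produces an error of order $k/s$. We cancel this error with a rare common shift, and restore the zero sum with a single spike. The spike adds a small multiple of $\|x\|_1$ to the norm, and Lemma 2.3 lets us hide that term in the distribution of the entries.

**Theorem 6.1** *Let $p\in\{2,3\}$, let $s$ exceed an absolute constant, and let $1\le k\le\ln^ps$. There is a matrix $A$ with $s$ columns that sum to zero and with*

$$\delta_k\le C\,\frac ks\Big(\frac{k+\ln s}{\ln^ps}\Big)^{1/3},$$

*where $C$ is absolute. For $p=2$, the outer norm is Euclidean. For $p=3$, it is a $1$-pre-Gaussian norm generated by identically distributed symmetric variables.*

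**Proof.** Set

$$t=\frac ks,\qquad\eta=\Big(\frac{k+\ln s}{2\ln^ps}\Big)^{1/3}\in\Big[\frac1{\ln s},1\Big],\qquad\alpha=\frac1s\sqrt{\frac k\eta}.$$

All implied constants are absolute. Note that any quantity $O(s^{-1.1})$ is $O(\eta t)$. Throughout, $x$ is a Euclidean unit vector supported on a set $S$ of size $k$, and $a=\sum_jx_j$, so that $a^2\le k$. We write $\mathcal N(\sigma^2)$ for the centered Gaussian distribution of variance $\sigma^2$, and $\mathcal N=\mathcal N(1)$. For a distribution $\nu$ on $\mathbb R$, the norm $\|\cdot\|_\nu$ is the one generated by independent variables with that distribution.

*Step 1: two distributions whose norms differ by $\alpha\|x\|_1$.* Apply Lemma 2.3 with $d=\lfloor\ln s/(10C_0)\rfloor$. It gives a measure with Jordan decomposition $\rho=\rho_+-\rho_-$ and total variation at most $s^{1/10}$. Define

$$L=1,\ \ \ell(y)=-y\quad(p=2),\qquad L=\tfrac12\ln s,\ \ \ell(y)=(1-y)L\quad(p=3).$$

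Then, for every $j$,

$$\frac1{\sqrt L}\int\Big(\sqrt{1+\ell(y)x_j^2}-1\Big)d\rho(y)=|x_j|+O\Big(\frac{L^{-1/2}+|x_j|}d\Big). \tag{12}$$

Indeed, the lemma with $q=0$ gives $\int d\rho=O(1/d)$. For $p=2$, use it with $q=x_j^2$. For $p=3$, use it with $q=Lx_j^2/(1+Lx_j^2)$ and multiply by $(1+Lx_j^2)^{1/2}$.

For $\sigma\in\{\rho,\rho_+,\rho_-\}$, consider the signed measure

$$\tau[\sigma]:=\alpha\sqrt{\frac\pi{2L}}\int\big(\mathcal N(1+\ell(y))-\mathcal N\big)\,d\sigma(y).$$

For large $s$, the mixing measure $\alpha\sqrt{\pi/(2L)}\,\sigma$ has total variation at most $s^{-4/5}$, and

$$\int(1+y^4)\,d|\tau[\sigma]|(y)\le s^{-3/4}. \tag{13}$$

Define

$$\nu=\mathcal N,\qquad\nu_0=\mathcal N-\tau[\rho]\qquad(p=2),$$

$$\nu=\mathcal N+\tau[\rho_+],\qquad\nu_0=\mathcal N+\tau[\rho_-]\qquad(p=3).$$

These are symmetric probability distributions. For $p=3$, they are mixtures of Gaussians. For $p=2$, positivity holds because the density of $\mathcal N(1-y)$ is at most $\sqrt2$ times that of $\mathcal N$.

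In both cases $\|x\|_\nu\ge\sqrt{2/\pi}$, with equality for $p=2$. For $p=3$, a variable $\zeta$ with distribution $\nu$ satisfies $\mathbf E|\zeta|>3/4$ and

$$\frac{\mathbf E\zeta^{2l}}{(2l)!\,(3/4)^{2l}}\le\frac{(8/9)^l+s^{-4/5}(1+L)^l}{l!}\le\frac89+e\,s^{-3/10}\le1.$$

Thus $\|\cdot\|_\nu$ is $1$-pre-Gaussian.

Now expand the product measure $(\mathcal N+\tau[\sigma])^{\otimes S}$ in the integral defining the norm of $x$. The term with a single factor $\tau[\sigma]$, in position $j$, equals $\alpha$ times the left-hand side of (12) with $\sigma$ in place of $\rho$. By (13), the terms with at least two such factors total $O(k^3s^{-3/2})$. The same expansion applies with $-\tau[\rho]$. Since $\nu-\nu_0=\tau[\rho]$, we obtain

$$\|x\|_\nu-\|x\|_{\nu_0}=\alpha\|x\|_1+O\Big(\alpha\sqrt k\,\sqrt{\frac{k+L}{Ld^2}}+k^3s^{-3/2}\Big).$$

Here $\alpha\sqrt k=t/\sqrt\eta$, and $Ld^2$ has the order of $\ln^ps$. Hence

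$$\|x\|_\nu=\|x\|_{\nu_0}+\alpha\|x\|_1+O(\eta t). \tag{14}$$

*Step 2: a random row with zero sum.* Take the following independent variables:

- $\xi_1,\dots,\xi_s$ with distribution $\nu_0$, whose average we denote by $\bar\xi$;
- an index $J$, uniform in $\{1,\dots,s\}$;
- a variable $Z$ equal to each of $\pm\sqrt{\eta/k}$ with probability $t/(2\eta)$, and to $0$ otherwise.

Then $\mathbf E|Z|=\alpha$, $\mathbf EZ^2=1/s$ and $\mathbf EZ^4=\eta/(ks)$. The vector

$$w:=\xi+(Z-\bar\xi)\mathbf 1-sZe_J$$

is orthogonal to $\mathbf 1=(1,\dots,1)$. We have $\langle w,x\rangle=U-sZx_J$, where $U:=\langle\xi,x\rangle+a(Z-\bar\xi)$.

The event $\{Zx_J\ne0\}$ has probability at most $t^2/\eta$, and $\mathbf E[\,|U|\mid Z,J\,]=O(1)$. Since $0\le|U|+|y|-|U-y|\le2|U|\mathbf 1_{\{y\ne0\}}$ for all real $y$, it follows that

$$\mathbf E|\langle w,x\rangle|=\mathbf E|U|+\alpha\|x\|_1+O(\eta t). \tag{15}$$

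*Step 3: the shift cancels the centering.* Write $U=\langle\xi,x'\rangle+V$, where

$$x'=x-\frac as\mathbf 1_S,\qquad V=a\Big(Z-\frac1s\sum_{j\notin S}\xi_j\Big).$$

The variable $V$ is independent of $\xi_S$. We have $\|x'-x\|_2\le t$ and, using (13),

$$\|x'\|_2=1-\frac{a^2}s+O(t^2),\qquad\mathbf EV^2=\frac{2a^2}s+O(ts^{-3/4}),\qquad\mathbf EV^4=O(\eta t).$$

For a standard Gaussian variable $g_0$ and $\sigma\ge1/2$, Taylor's formula gives

$$\mathbf E|\sigma g_0+y|=\sqrt{\frac2\pi}\Big(\sigma+\frac{y^2}{2\sigma}\Big)+O(y^4)\qquad(y\in\mathbb R). \tag{16}$$

For $z\in\mathbb R^S$, put $f(z):=|\langle z,x'\rangle+V|-|\langle z,x\rangle|$. Let $g$ be a standard Gaussian vector in $\mathbb R^S$, independent of $V$. By (16), the two terms in $a^2/s$ cancel, and $\mathbf Ef(g)=O(\eta t)$.

By (13), we can couple $g$ and $\xi_S$, independently of $V$, so that they differ on an event $\mathcal E$ of probability at most $ks^{-3/4}$. Since $|f(z)|\le|V|+|\langle z,x'-x\rangle|$, the Cauchy–Schwarz inequality gives

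$$|\mathbf Ef(\xi_S)-\mathbf Ef(g)|\le2\,\mathbf P(\mathcal E)\,\mathbf E|V|+O\big(t\sqrt{\mathbf P(\mathcal E)}\big)=O(k^{3/2}s^{-5/4}).$$

Thus $\mathbf E|U|=\|x\|_{\nu_0}+O(\eta t)$. Together with (14) and (15), this gives

$$\mathbf E|\langle w,x\rangle|=\big(1+O(\eta t)\big)\|x\|_\nu.$$

Lemma 2.2 provides the matrix, which we multiply by $\sqrt{\pi/2}$ when $p=2$. ■

**Remark 6.2** *The modified constants do not propagate to higher orders. Let $t=k/s\le1/2$ be arbitrary, define $Z$ as above with $\eta=\sqrt t$, and take $w=g+(Z-\bar g)\mathbf 1$ with $g$ standard Gaussian in $\mathbb R^s$. Then $\langle w,x\rangle$ is distributed as $\sqrt{1-a^2/s}\,g_0+aZ$, while $\mathbf E|\langle w,\mathbf 1\rangle|=t^{1/4}\sqrt s$. By (16) and Lemma 2.2, we obtain a matrix with $\delta_k=O(t^{3/2})$ and $\delta_s\ge1-O(t^{1/4})$ for the Euclidean outer norm.*

**Remark 6.3** *Corollary 5.1 fails for general inner norms. Let $t=k/s\le1/2$. To each unit vector $x$ supported on a set $S$ of size $k$, associate $w_x=x-\frac a{s-k}\mathbf 1_{\overline S}$. Then $w_x\perp\mathbf 1$ and $\langle w_x,x\rangle=1$, while $|\langle w_x,z\rangle|\le1+2t^2$ for all $k$-sparse unit vectors $z$. Let the rows of $A$ be the vectors $w_x$ for $x$ in a fine net. Then $A\mathbf 1=0$, although $\|Az\|_\infty=(1+O(t^2))\|z\|_2$ for all $k$-sparse $z$.*

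## 7 Main Theorem

It remains to put the recovery condition and the counterexamples together.

**Theorem 7.1** *Let $K\ge1$ and $\Gamma=K^{-1}\min\{k/s,\sqrt{k/s}\}$.*

1. *There are an absolute constant $c>0$ and a constant $C_K$ such that, whenever $k\ge C_K\ln^3(es)$,*
$$c\,\Gamma\le\frac{\delta_K^*(k,s)}{1-\delta_K^*(k,s)}\le2\,\Gamma.$$
*The upper bound holds for all $k$ and $s$.*

2. *If $K$ is fixed and $1\le k=k(s)\le s$, then*
$$\liminf_{s\to\infty}\frac sk\,\delta_K^*(k,s)>0\qquad\text{if and only if}\qquad\liminf_{s\to\infty}\frac k{\ln^3s}>0.$$

3. *Both statements hold for $\delta_E^*$, with $K=1$ and with $\ln^2$ in place of $\ln^3$.*

**Proof.** We treat the two cases together. Write $\delta^*$ for $\delta_K^*$ when $p=3$ and for $\delta_E^*$ when $p=2$.

The upper bound in the first statement is Proposition 6.1. For the lower bound, take $B=1$, so that the constant $c$ of Corollary 5.1 is absolute. Since $\Gamma\ge1/(Ks)$, definition (9) lets us choose $C_K$ so that $k\ge C_K\ln^p(es)$ implies both $k\ge k_0(K,1)$ and $\varepsilon\le c\Gamma/2$. By Corollary 5.1, a matrix that fails to recover $s$-sparse vectors then has $\delta_k\ge1$ or $\delta_k/(1-\delta_k)>c\Gamma/2$.

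For the second statement, suppose that $k\ge a\ln^ps$ for some $a>0$ and all large $s$. Choose $B\ge1$ with $\kappa(B^2a)^{1/p}\ge10$, and let $c$ be the corresponding constant of Corollary 5.1. For large $s$, we have $k\ge k_0(K,B)$ and $\varepsilon\le s^{-2}\le c\Gamma/2$. Hence

$$\frac{\delta^*}{1-\delta^*}\ge\frac{c\,k}{2Ks}.$$

Since $k\le s$, the quantity $(s/k)\delta^*$ stays bounded away from zero.

Conversely, suppose that $k/\ln^ps\to0$ along a subsequence. The matrices of Theorem 6.1 annihilate the $s$-sparse vector $\mathbf 1$, so they fail to recover it. A $1$-pre-Gaussian norm is $K$-pre-Gaussian for every $K\ge1$. Therefore

$$\frac sk\,\delta^*\le C\Big(\frac{k+\ln s}{\ln^ps}\Big)^{1/3}\longrightarrow0$$

along that subsequence. ■
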